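# Secure Byzantine-Robust Aggregation at the Optimal Server-to-Server Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Karimireddy and Jaggi evaluate distance-based robust aggregation rules on two non-colluding servers. For $n$ workers and dimension $d$, their servers exchange $\Theta(n^2d)$ numbers, and one of them learns all pairwise distances. Generic two-party computation removes this leak at cost $\Theta(nd)$. We show that, for rules that read distances to finite relative precision, the leading cost depends only on the number $t$ of corrupted workers. Our protocol is unconditionally secure, reveals only the aggregate, and exchanges $(2t+1+o(1))d$ numbers. We prove that this rate is optimal for Multi-Krum, including the constant, in each direction of the link. We also remove precomputed Beaver triples at a constant-factor cost, and show that unlimited precision requires $\Omega(nd)$ bits.

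## 1 Introduction

Collaborative training has to hide each participant's update while filtering out malicious ones. He, Karimireddy and Jaggi [1] meet both goals with two servers, **S1** and **S2**, which receive additive shares of the updates. Their main theorems state that S1 learns only the robust aggregate and that S2 learns only the pairwise distances.

These distances can be informative. If two workers collude with S2 and submit $0$ and the first unit vector, S2 obtains the first coordinate of every update.

Closing the leak is routine: the rule can be evaluated inside a secure computation, using matrix triples [4] for the distances. Random projections make the distances cheaper still [5]. However, the servers must then multiply $n$ hidden weights by $n$ hidden vectors. The best unconditional method we know of uses one Beaver multiplication per worker and exchanges about $(2n+1)d$ field elements. Non-robust aggregation needs only $d$. We determine how much of this gap is necessary.

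**Main contributions.** Our protocol keeps the single upload per worker of [1], and it is

- **Private for both servers:** either server, together with $t$ malicious workers, learns only the aggregate (Theorems 1 and 2).
- **Light on the server link:** to leading order, S1 sends $td$ elements and S2 sends $(t+1)d$, whatever $n$ is (Theorem 2).
- **Optimal:** neither rate can be lowered for Multi-Krum, even with unlimited uploads, preprocessing and interaction between the servers (Theorem 4).
- **Usable without a dealer:** if $t\le\alpha n$ for a constant $\alpha<1/2$, it needs neither precomputed triples nor computational assumptions, at a constant-factor cost (Theorem 3).

The optimal rate is for rules applied to rounded distances. Our protocol also has an exact mode of cost $O(nd)$. Theorem 5 shows that this is optimal up to the word length.

## 2 Problem setup, privacy, and robustness

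Worker $i$ holds a fixed-point update $x_i\in\mathbb Z^d$ with $\|x_i\|_\infty\le B$. It sends one message to each server over secure channels. The servers interact, and S1 publishes the aggregate $z$. We write $c_{12}$ for the number of bits sent from S1 to S2, and $c_{21}$ for the reverse direction. Logarithms are in base 2.

**Aggregation oracles.** Let $D(x)_{ij}=\|x_i-x_j\|^2$. A *distance-based rule* is a polynomial-time map $\mathrm{Aggr}$ from symmetric nonnegative rational matrices to weights $p\in\mathbb Z^n$ with $|p_i|\le P$. Its output is $z=\sum_ip_ix_i$, where $p=\mathrm{Aggr}(D(x))$. A public normalization can be applied afterwards.

Our running example is Multi-Krum [2], with $f\ge1$ and $n\ge2f+3$. A worker's score is the sum of its squared distances to its $n-f-2$ nearest neighbours. The $n-f$ lowest scores receive weight 1 and the others weight 0. Ties favour smaller indices.

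**Finite precision.** For $y>0$, let $\mathrm{fl}(y)$ be the largest number at most $y$ of the form $\mu2^e$, with integers $e$ and $2^{b-1}\le\mu<2^b$. Put $\mathrm{fl}(0)=0$. The *rounded rule* draws a public uniform $\theta\in\{J,\dots,2J-1\}$ and uses
$$\mathrm{Aggr}_\theta(D)=\mathrm{Aggr}\big(\mathrm{fl}(\theta D)/\theta\big),$$
where rounding is entrywise. This is again a function of the true distances alone. It reads each of them with relative error below $2^{1-b}$.

**Security model.** An unbounded adversary controls a fixed set $C$ of workers and observes one server. Both servers follow the protocol. Workers in $C$ upload arbitrary messages, chosen after seeing everything the observed server holds. Every deviating worker counts as a member of $C$, and a missing message is read as zero.

A protocol *$\varepsilon$-realizes* a rule with threshold $t$ if every adversary with $|C|\le t$ has a simulator of the following kind. The simulator gives a trusted party one integer vector of sup-norm at most $2dB$ for each worker in $C$. It receives only $z$, and $\theta$ if the rule is rounded. For all honest updates, the real and simulated pairs (view, $z$) must be within total variation distance $\varepsilon$.

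**Secret sharing and triples.** Values are shared additively over a prime field $\mathbb F_q$, whose elements we identify with integers in $(-q/2,q/2)$. Linear operations are local. To *open* a value, the servers exchange their shares.

A *triple* is a sharing of matrices $(A,A',A'')$ with $A''=AA'$. To multiply shared matrices $Y,Y'$, the servers open $Y-A$ and $Y'-A'$ and use [3, 4]
$$YY'=(Y-A)(Y'-A')+(Y-A)A'+A(Y'-A')+A''.$$
Until Section 4.3 we assume, as in [1], a supply of fresh triples with uniform $A,A'$.

Boolean circuits are evaluated on shared values as follows. Each server enters the bits of its own shares, the other server's share of such a bit being 0. The circuit first adds the two shares modulo $q$. Each NAND gate $1-uv$ takes one scalar multiplication, and output bits are recombined linearly.

**Certified triples.** A worker *certifies* a triple by also sharing a uniform column $r$ and $r'=Ar$. Suppose $A'$ has $s$ columns. For a random $\xi\in\mathbb F_q$, put $\vec\xi=(\xi,\dots,\xi^s)^\top$. The servers open
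$$\beta=r+A'\vec\xi\qquad\text{and then}\qquad r'+A''\vec\xi-A\beta,$$
and accept if the second value is zero. That value equals $(r'-Ar)+(A''-AA')\vec\xi$, so a false triple passes with probability at most $s/q$. The communication does not depend on $s$.

## 3 Secure aggregation protocol: two-server model

### 3.1 Applying hidden weights

Suppose worker $i$ shares a random scalar $a_i$ and the vector $y_i=a_ix_i$ along with $x_i$. Opening the single scalar $p_i-a_i$ then gives the servers shares of $p_ix_i$. This is not yet private, because a corrupted worker knows $a_i$.

We therefore add a second mask $\rho(i)$, where $\rho(u)=\sum_{l<t}\rho_lu^l$ is a random shared polynomial. With $o_i=p_i-a_i-\rho(i)$,
$$\sum_ip_ix_i=\sum_i(o_ix_i+y_i)+\sum_{l=0}^{t-1}\rho_lW_l,\qquad W_l=\sum_i i^{\,l}x_i. \tag{1}$$
The $W_l$ are computed locally, so only $t$ scalar–vector multiplications remain.

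### 3.2 Robust secure aggregation

The parameters are the threshold $t$, an integer security parameter $\lambda$, and an accuracy $\gamma\in[0,1/4]$. The choice $\gamma=0$ is the *exact mode*. Take a prime $q\in(Q,2Q]$, where
$$Q=\max\{2^{\lambda+2}n(n+d),\ 4nPd^2B\}.$$
In exact mode, include $8d^3B^2$ in the maximum.

We use matrices $\Psi\in\{0,1\}^{\kappa\times d}$ and, if $\gamma>0$, $\Phi\in\{\pm1\}^{k\times d}$, where
$$\kappa=\lambda+3+\lceil\log n\rceil,\qquad k=\lceil6\gamma^{-2}\ln(2^{\lambda+4}n^2)\rceil.$$
They are expanded row by row from short seeds by Nisan's generator [9]. This generator is unconditional. It stretches $O(\log L\cdot\log(wL/\delta))$ bits to $L$ bits that $\delta$-fool every width-$w$ branching program reading its input once, in order. We take $\delta=2^{-\lambda-3}/n^2$ and $w=\mathrm{poly}(k,q)$.

> **Algorithm 1: Two-server robust aggregation with hidden weights**
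>
> 1. **Upload.** Worker $i$ draws a uniform $a_i\in\mathbb F_q$. It shares and certifies the triple $(a_i,x_i,y_i=a_ix_i)$, with $x_i$ as a row.
> 2. **Check.** The servers generate public coins $\omega$, consisting of $\xi$, the seeds and, if needed, $\theta$. Each is the modular sum of one uniform contribution from each server. They check the certificates and replace every rejected upload by zeros.
> 3. **SelectWeights.** The servers locally compute shares of $\Psi x_i$ and, if $\gamma>0$, of $\Phi x_i$. If $\gamma=0$, they compute shares of $\Gamma=(\langle x_i,x_j\rangle)_{ij}$ with one matrix multiplication. A circuit then computes, over the integers and rationals:
>    - $g_i=1$ if $\|\Psi x_i\bmod q\|_\infty\le dB$, and $g_i=0$ otherwise;
>    - $\tilde D_{ij}=\|g_i\Phi x_i-g_j\Phi x_j\|^2/k$ if $\gamma>0$, or $\tilde D_{ij}=g_i\Gamma_{ii}+g_j\Gamma_{jj}-2g_ig_j\Gamma_{ij}$ if $\gamma=0$;
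>    - $p_i=g_i\cdot\mathrm{Aggr}(\tilde D)_i$, which remains shared.
> 4. **MaskWeights.** Each server draws uniform shares of $\rho_0,\dots,\rho_{t-1}$. They open $o_i=p_i-a_i-\rho(i)$ for all $i$.
> 5. **Aggregate.** They multiply the row $(\rho_l)_l$ by the $t\times d$ matrix $W$ and form shares of the right side of (1). S2 sends its share to S1, which publishes $z$.

### 3.3 Salient features

**Stateless workers.** Workers need no keys or offline phase and never contact each other.

**Overflow protection.** A malicious worker could submit a huge vector whose distances look small modulo $q$. The flags $g_i$ replace such a vector by zero.

**Exceeding the threshold.** In Algorithm 1, correctness does not depend on $|C|$. A coalition with more than $t$ workers additionally learns at most the weights of its own members.

## 4 Theoretical guarantees

### 4.1 Exactness

Let $x_i$ be the sum of the two shares uploaded by worker $i$. Its *effective update* $\tilde x_i$ is $0$ if the worker is rejected or $g_i=0$, and is $x_i$ otherwise. This depends only on that worker's upload, $\xi$ and $\Psi$. Honest workers always have $\tilde x_i=x_i$.

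**Lemma 1 (Exactness).** *Fix any uploads. With probability at least $1-2^{-\lambda}$ over $\xi$ and the seeds, all $\|\tilde x_i\|_\infty\le2dB$, the entrywise bounds*
$$(1-\gamma)D(\tilde x)\le\tilde D\le(1+\gamma)D(\tilde x)$$
*hold, and $z=\sum_i\mathrm{Aggr}(\tilde D)_i\,\tilde x_i$ over the integers.*

*Proof.* We exclude three events.

(a) Some worker with a false triple is accepted. This has probability at most $n(n+d)/q\le2^{-\lambda-2}$.

(b) Some $x_i$ with a coordinate of magnitude above $2dB$ passes the test with $\Psi$. Fix all entries of a row of $\Psi$ except the one at that coordinate. The two possible inner products cannot both lie in $[-dB,dB]$ modulo $q$. For uniform $\Psi$, the event therefore has probability at most $n2^{-\kappa}\le2^{-\lambda-3}$.

(c) For $\gamma>0$, the matrix $\Phi/\sqrt k$ distorts a squared distance by more than a factor $1\pm\gamma$, among $0$ and the $x_i$ of sup-norm at most $2dB$. For uniform signs, each of these at most $n^2$ pairs fails with probability at most $2e^{-k\gamma^2/6}$ [8]. The total is at most $2^{-\lambda-3}$.

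Each of the at most $n+n^2$ individual events in (b) and (c) is decided by reading the matrix once. It suffices to store a running inner product and either a flag or a running sum of squares. The generator thus adds at most $(n+n^2)\delta\le2^{-\lambda-2}$. Altogether the probability is below $2^{-\lambda}$.

Outside these events, the entries of $\Phi\tilde x_i$ have magnitude at most $2d^2B<q/2$. In exact mode, $|\langle\tilde x_i,\tilde x_j\rangle|\le4d^3B^2<q/2$. Nothing wraps around, so the bounds on $\tilde D$ hold. Identity (1) gives the formula for $z$ modulo $q$. It holds over the integers because $2nPdB<q/2$. ∎

### 4.2 Privacy

The remaining proofs are in Appendix A. The adversary's *initial view* $I$ consists of

- its own coins and the uploads of $C$;
- the observed server's coins and its shares of the honest uploads and dealt triples;
- the public coins $\omega$.

**Theorem 1 (Privacy for S1 and S2).** *The law of $I$ does not depend on the honest updates. If $|C|\le t$, the adversary's entire view can be sampled exactly from $(I,z)$, whichever server it observes. Hence, for any prior on the honest updates $x$,*
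$$\mathbb P(x\mid\mathrm{view})=\mathbb P(x\mid I,z).$$
*If $|C|>t$, the view can be sampled exactly from $(I,z,(p_i)_{i\in C})$.*

When $\gamma>0$, the output may depend on the public matrix $\Phi$, and an approximate output can reveal information that the exact one does not [11]. Rounding removes this dependence. This gives our main result, which holds for all inputs.

**Theorem 2 (Main theorem).** *Let $\mathrm{Aggr}$ be any distance-based rule, $0\le t\le n$, $b\ge1$ and $0<\varepsilon<1$. Put*
$$J=\lceil6n^22^b/\varepsilon\rceil,\qquad\gamma=1/J,\qquad\lambda=\lceil\log(2/\varepsilon)\rceil.$$
*Then Algorithm 1, run with $\mathrm{Aggr}_\theta$, $\varepsilon$-realizes the rounded rule with threshold $t$. Each worker uploads $4d+6$ field elements, and*
$$c_{12}\le t\,d\lceil\log q\rceil+\Delta,\qquad c_{21}\le(t+1)\,d\lceil\log q\rceil+\Delta,$$
*where $\log q\le\log B+O(\log(ndP/\varepsilon))$ and $\Delta=\mathrm{poly}(n,2^b,1/\varepsilon,\log q)$.*

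*In exact mode, Algorithm 1 $2^{-\lambda}$-realizes $\mathrm{Aggr}$ itself with $O(nd\log q)+\mathrm{poly}(n,\log q)$ bits on the link.*

### 4.3 Removing the precomputed triples

The workers can supply all the triples in their one message, although some workers cheat and reveal their triples to a server.

**Theorem 3 (No dealer).** *Fix $\alpha<1/2$ and let $t\le\alpha n$. Both security statements of Theorem 2 can be achieved with no preprocessing and no computational assumption. Each worker uploads $O(d)$ field elements. The servers exchange $O((t+1)d)$ elements for the rounded rule and $O(nd)$ for the exact rule. These counts omit additive polynomial terms of the form given in Theorem 2.*

### 4.4 Optimality

The lower bounds allow a wide class of protocols. Worker $i$ applies any randomized encoding to $x_i$, using private coins, and sends $u_i$ to S1 and $v_i$ to S2. The servers hold arbitrary correlated strings, independent of the workers. They interact for any number of rounds, and S1 outputs $\hat z$. All parties follow the protocol.

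Such a protocol is *$(\varepsilon,t)$-secure* on a set of inputs if two conditions hold for every input in the set:

1. $\hat z$ equals the Multi-Krum output $z$ with probability at least $1-\varepsilon$.
2. For each server and each $C$ with $|C|\le t$, their joint view is $\varepsilon$-close to a law that depends only on $(x_C,z)$.

Let $\gamma_0=1/(10n^4)$. An input is *stable* if Multi-Krum selects the same set whenever each squared distance is multiplied by a factor in $[1-\gamma_0,1+\gamma_0]$. If $2^{1-b}\le\gamma_0$, rounding does not affect stable inputs, so the protocol of Theorem 2 is $(\varepsilon,t)$-secure on them.

**Theorem 4 (Matching lower bound).** *Let $t\le f$, $d>f+2$, $B\ge3n^4d^3$ and $\varepsilon\le1/2$. Every protocol that is $(\varepsilon,t)$-secure on stable inputs satisfies $c_{12}\ge t\Lambda$ and $c_{21}\ge(t+1)\Lambda$, where*
$$\Lambda=\Big(1-5\varepsilon-\frac1d\Big)(d-f-2)\log\Big\lfloor\frac{B}{3n^4d^3}\Big\rfloor-2 .$$

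To compare the bounds, fix $n,f,t$ and a precision $b$ with $2^{1-b}\le\gamma_0$. Let $d\to\infty$ with, for example, $\log B=\lceil\log^2d\rceil$ and $\varepsilon=1/\log d$. Theorems 2 and 4 show that the optimal costs are
$$c_{12}=(t+o(1))\,d\log B,\qquad c_{21}=(t+1+o(1))\,d\log B,$$
and that one protocol attains both.

**Theorem 5 (Unlimited precision).** *Let $n\ge19$, $d\ge2n$, $B\ge5nd$ and $\varepsilon\le1/(4n)$. Every protocol that is $(\varepsilon,0)$-secure on all inputs has $c_{12}+c_{21}=\Omega(nd)$.*

## 5 Analysis of overhead

The table lists leading terms, counted in transmitted numbers.

| Protocol | Revealed besides $z$ | Precomputed triples | Upload | Server link |
|---|---|---|---|---|
| He et al. [1] | all distances | yes | $2d$ | $\Theta(n^2d)$ |
| Generic computation with matrix triples | nothing | yes | $2d$ | $(2n+1)d$ |
| Theorem 2, rounded | nothing | yes | $4d$ | $(2t+1)d$ |
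| Theorem 3, rounded | nothing | no | $O(d)$ | $O((t+1)d)$ |
| Theorem 3, exact | nothing | no | $O(d)$ | $O(nd)$ |

The saving has two costs. Uploads are twice as long as in [1]. Also, the additive term $\Delta$ is a large polynomial and grows with $1/\varepsilon$, so the optimal rate is asymptotic in $d$ and has inverse-polynomial error.

With constant $\gamma$, the sketch has only $O(\lambda+\log n)$ rows, and Lemma 1 and Theorem 1 still apply. Privacy is then relative to the sketched output and the public sketch.

## 6 Literature review

**Secure robust aggregation.** BREA [13] and ByzSecAgg [14] use interacting workers and reveal pairwise distances. Xia et al. [15] avoid such leakage, also with interacting workers. An appendix of [1] hides the distances with a third server. FLOD [16] uses homomorphic encryption. ELSA [17] and TAPAS [18] handle malicious servers, which we do not, but their filters are norm bounds on individual updates. Optimal multi-server rates are known for plain summation [27].

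**Sketching.** The closest protocol is ABBR [5], which filters a public random projection of the shared updates. Its analysis addresses the cost of the distances, whereas our saving comes from applying the hidden weights. Our overflow test adapts that of PINE [7]. Generating sketches with Nisan's generator is due to Indyk [10]. Random rounding to remove dependence on a seed follows Saks and Zhou [12].

**Worker-supplied correlations.** These appear in Prio [6], ELSA [17] and [20], and our certificate is a standard polynomial identity check in the style of [6]. Boneh et al. [19] have clients share a vector together with a random multiple of it, for authentication. We have not found identity (1), or the resulting rate, in earlier work. Theorem 3 applies known ideas: commodity servers [21], combiners [22] and packed sharing [23].

**Lower bounds.** Damgård, Larsen and Nielsen [24] obtain communication bounds with preprocessing from functions that resemble private information retrieval. Theorem 4 follows that idea, but treats Multi-Krum with a public output and obtains the exact rate in both directions. The reduction in Theorem 5 is in the style of [25]. Our bounds concern unconditional security only.

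## 7 Conclusion

At finite precision, every distance-based rule can be evaluated privately at a server-to-server rate of $2t+1$ updates, and Multi-Krum requires this rate. At unlimited precision, the cost is linear in the number of workers. The sharp constants in exact mode and without a dealer remain open, as does the extension to malicious servers.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

The observed server's shares of honest uploads and dealt triples are uniform and independent of the shared values. The corrupted uploads are computed from these shares and from coins. The other server's contribution makes $\omega$ uniform and independent of all uploads. So the law of $I$ does not depend on the honest updates.

Condition on $I$ and on the honest updates. The following *masks* are then independent and uniform:

- $a_i$ and $r_i$ for each honest worker;
- $\rho_0,\dots,\rho_{t-1}$, because of the other server's shares;
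- the matrices $A,A'$ of each dealt triple.

This remains true if each $r_i$ is replaced by the corresponding check value $\beta_i$. The weights $p$ are fixed by the conditioning. So is
$$z=\sum_ip_ix_i+\sum_{i\in C}(y_i-a_ix_i),$$
where the values are those after Step 2.

The observed server's share of any value is a function of $I$ and of earlier openings. Each message it receives in an opening is the opened value minus its own share. The final message to S1 is likewise $z$ minus its own share. It therefore suffices to find the joint law of the opened values, which we do in order.

*Step 2.* Openings for workers in $C$ are determined by $I$. For an honest worker they are the uniform $\beta_i$ and $0$.

*Step 3.* Every operand is determined by the conditioned data and earlier openings. This includes the bits of the other server's shares, since each such share is a fixed value minus the observed share. Each operand is opened under a fresh mask. These openings are thus uniform and independent of everything before them. They involve neither $\rho$ nor the honest $a_i$.

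*Step 4.* If $|C|\le t$, the values $(\rho(i))_{i\in C}$ are independent and uniform by polynomial interpolation. Hence so are $(o_i)_{i\in C}$. Given $\rho$, the remaining $o_i$ are independent and uniform because of the honest $a_i$.

*Step 5.* A fresh triple masks $\rho$ and $W$. The openings are uniform even given $\rho$ and all earlier openings.

So every opening is either determined by $I$ or uniform and independent of the others, and the view can be sampled from $(I,z)$. If $|C|>t$, the only change is in Step 4. There the sampler draws $\rho$ itself and sets $o_i=p_i-a_i-\rho(i)$ for $i\in C$. ∎

### A.2 Proof of Theorem 2

**Rounding.** Fix a number $D>0$. Call $\theta$ *bad* if $\mathrm{fl}(\theta D')\ne\mathrm{fl}(\theta D)$ for some $D'\in[(1-\gamma)D,(1+\gamma)D]$. In that case some number $y$ in the range of $\mathrm{fl}$ satisfies
$$(1-\gamma)\theta D<y\le(1+\gamma)\theta D .$$
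All such $y$ lie in $(\tfrac34JD,\,3JD]$, which contains $2^b$ numbers in the range of $\mathrm{fl}$. Each $y$ confines $\theta$ to an interval of length
$$\frac yD\cdot\frac{2\gamma}{1-\gamma^2}\le\frac{4J\gamma}{1-\gamma}<6 .$$
So $\theta$ is bad with probability at most $6\cdot2^b/J$. Zero distances are preserved exactly.

The effective updates are independent of $\theta$. By Lemma 1 and a union bound over pairs,
$$z=\sum_i\mathrm{Aggr}_\theta(D(\tilde x))_i\,\tilde x_i \tag{2}$$
and all $\tilde x_i$ are in range, except with probability $2^{-\lambda}+3n^22^b/J\le\varepsilon$.

**Simulation.** The simulator samples $I$ except for $\theta$. It computes $\tilde x_i$ for $i\in C$ and submits it, or submits $0$ if it is out of range. On receiving $(\theta,z)$, it completes $I$ and runs the sampler of Theorem 1.

Couple the real and simulated executions through the same $I$. They agree whenever the effective updates are in range and (2) holds. Their distance is therefore at most $\varepsilon$. In exact mode, Lemma 1 gives $\tilde D=D(\tilde x)$, and the same argument gives error $2^{-\lambda}$.

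**Cost.** Each worker sends each server a share of $(a_i,x_i,y_i,r_i,r_i')$, which has $2d+3$ elements. Step 2 takes $O(n)$ elements and seeds of length $\mathrm{polylog}(k,q)$.

For $\gamma>0$, the circuit in Step 3 reads $n(k+\kappa)$ shared elements and has size $\mathrm{poly}(n,k,\log q)$. Step 4 takes $n$ elements in each direction. Step 5 takes $t(d+1)$ elements in each direction, and $d$ more from S2. In exact mode, computing $\Gamma$ adds $2nd$ elements in each direction, and the circuit has size $\mathrm{poly}(n,\log q)$. ∎

### A.3 Proof of Theorem 3

Let $m=\lceil(n-2t)/2\rceil=\Omega(n)$. We replace the dealt triples by *calls*. A call computes shares of $\sum_{l=1}^\mu Y_lY_l'$ for $\mu\le m$ pairs of shared matrices of a common shape.

For each call, every worker uploads a certified triple of that shape with uniform $A,A'$. All certificates are checked in Step 2, and a worker is rejected if any of its checks fails. No matrix $A'$ below has more than $n+d$ columns. Considering one false triple per cheating worker, bound (a) in Lemma 1 is unchanged. From now on assume that all accepted triples are true. This event is determined by $I$.

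**One call.** Suppose $R$ workers were rejected, and put $t'=t-R$. Rejected workers are corrupted, so at most $t'$ accepted workers are corrupted. Since
$$2(\mu+t')-1\le n-2R\le n-R,$$
we can let $H$ be the first $2(\mu+t')-1$ accepted workers.

Let $L(u)$ be the matrix polynomial of degree below $\mu$ with $L(-l)=Y_l$ for $l=1,\dots,\mu$. Each server draws uniform shares of a matrix polynomial $N(u)$ of degree below $t'$. Put
$$Y(u)=L(u)+Z(u)N(u),\qquad Z(u)=\prod_{l=1}^\mu(u+l).$$
Define $Y'(u)$ in the same way, with an independent $N'$.

For each $h\in H$, the servers multiply $Y(h)$ by $Y'(h)$ using worker $h$'s triple. The product polynomial has degree at most $2(\mu+t')-2=|H|-1$. Local interpolation therefore gives shares of $\sum_lY(-l)Y'(-l)$, as required. All evaluation points are distinct because $q>2n$.

**Privacy.** Follow Section A.1. The masks now include $N,N'$ and the matrices $A,A',r$ of every honest triple. Replacing each $r$ by $\beta=r+A'\vec\xi$ keeps the masks independent and uniform, so the checks leave $A,A'$ fresh.

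A call opens $L(h)+Z(h)N(h)-A_h$ for $h\in H$. At the at most $t'$ corrupted points, these values are jointly uniform because of $N$ and because $Z(h)\ne0$. Given $N$, the remaining values are jointly uniform because of the honest $A_h$. The same holds independently for $Y'$. Each call thus opens only fresh uniform values, and the simulation of Section A.2 applies.

**Cost.** Each gate uses one scalar call with $\mu=1$, which affects only the additive terms.

Step 5 uses $\lceil t/m\rceil=O(1)$ scalar–vector calls with $\mu\le\min(m,t)$, and hence $|H|\le4t$. These cost $O(d)$ elements per upload and $O(td)$ on the link. Their checks cost $O(n)$ in total.

In exact mode, split the $n\times d$ matrix of updates into $m$ blocks $X_l$ of width $\lceil d/m\rceil$, padding with zeros. Then $\Gamma=\sum_lX_lX_l^\top$ is one call. It costs $O(d+n^2)$ elements per upload and $O(nd+n^2)$ on the link, including the checks. ∎

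### A.4 Proof of Theorem 4

We use two facts.

**Fact 1.** *For every value of $x_i$, the law of $u_i$ is $\varepsilon$-close to one fixed law. Consequently, if $x_i$ is uniform on a set of size $2^\ell$, then $H(x_i\mid u_i)\ge(1-\varepsilon)\ell-1$. The same holds for $v_i$.*

To see this, let all other workers hold $0$. This input is stable and has $z=0$, so privacy with $C=\emptyset$ gives the first claim. For the second, couple $(x_i,u_i)$ with a pair $(x',u')$ of independent variables, $x'$ uniform, so that the pairs differ with probability at most $\varepsilon$. Conditioning on whether they differ gives
$$\ell=H(x'\mid u')\le1+\varepsilon\ell+H(x_i\mid u_i).$$

**Fact 2.** *If $Y$ and $Y'$ are independent given $G$, and $\mathbb P(Y=Y')\ge1-\varepsilon$, then some function of $G$ equals $Y$ with probability at least $1-\varepsilon$.*

This holds because $\mathbb P(Y=Y'\mid G)\le\max_y\mathbb P(Y=y\mid G)$.

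**The inputs.** Put
$$N=n-f-2\ge f+1,\quad d'=d-f-2,\quad M=\Big\lfloor\frac B{3n^4d^3}\Big\rfloor,\quad K=3n^2d^3M,\quad\ell=d'\log M .$$
Each update consists of a *tag*, in $f+2$ coordinates with unit vectors $e_*,e_0,\dots,e_f$, and a *payload* in the other $d'$ coordinates. For $j=0,\dots,t$, *world $j$* has the following $n$ workers.

| Workers | Tag | Payload |
|---|---|---|
| candidates $i=0,\dots,f$ | $K(n^2e_*+e_i)$ | $w_i$ |
| $N$ core workers | $Ke_j$ | $0$ |
| one balancer | $-K(N+1)e_j$ | $h$ |

Let $C$ consist of candidates $1,\dots,t$. Their payloads $X=(w_1,\dots,w_t)$ are independent and uniform on $\{0,\dots,M-1\}^{d'}$. All other $w_i$, including $w_0$, are zero. The payload $h$ is independent and uniform on $\{0,\dots,d^2M-1\}^{d'}$. All entries have magnitude at most $B$.

First compute scores from the tags alone, in units of $K^2$. A candidate's nearest neighbours are the $f$ other candidates and $N-f$ core workers. Candidate $j$ therefore scores
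$$s=2f+(N-f)n^4,$$
and every other candidate scores $s+2(N-f)\ge(1+10\gamma_0)s$. The core workers and the balancer score at most $N(N+2)^2\le n^3<s$.

Payloads add at most $d^5M^2\le2\gamma_0K^2$ to a squared distance. Every nonzero squared tag distance is at least $2K^2$, and distances within the core remain zero. Even after a further perturbation by factors $1\pm\gamma_0$, each distance, and hence each score, is within a factor $1\pm3\gamma_0$ of its tag value. Since $(1+3\gamma_0)/(1-3\gamma_0)<1+10\gamma_0$, the input is stable. Multi-Krum selects the core, the balancer and candidate $j$.

The selected tags sum to $Kn^2e_*$ in every world. From now on $z$ and $\hat z$ denote payload parts, so
$$z=h+w_j\quad\text{in world }j .$$
Shifting $h$ by $w_j$ changes its law by at most $d'M/(d^2M)\le1/d$. By privacy, for either server:

$(*)$ The law of $(X,\ z,\ \text{joint view of the server and }C)$ in world $j$ is within $2\varepsilon+1/d$ of its law in world $0$.

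**Notation.** Let $U=(u_i)_{i\in C}$ and $V=(v_i)_{i\in C}$. Let $R_1,R_2$ be everything else the two servers hold before interacting, including their coins. In each world, $(X,U,V)$ is independent of $(h,R_1,R_2)$.

Let $T$ be the transcript. Each event $\{T=\tau\}$ is the intersection of a condition on $(U,R_1)$ and a condition on $(V,R_2)$. The output $\hat z$ is a function of $(U,R_1,T)$. Put $\eta=4\varepsilon+1/d$.

**From S1 to S2.** Let $G=(V,R_1,T)$. By the product form of $\{T=\tau\}$, the pairs $(X,U)$ and $(h,R_2)$ are independent given $G$. In world $j$, the variables $\hat z-w_j$ and $h$ are therefore independent given $G$, and they agree with probability at least $1-\varepsilon$. Fact 2 gives a function $\phi_j$ with
$$\mathbb P\big(\phi_j(G)=z-w_j\big)\ge1-\varepsilon\quad\text{in world }j .$$
The variable $G$ belongs to the view of S1 and $C$. By $(*)$, the same event has probability at least $1-3\varepsilon-1/d$ in world $0$.

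In world $0$, it follows that $w_j=\phi_0(G)-\phi_j(G)$ except with probability $\eta$. Fano's inequality gives $H(X\mid G)\le t(1+\eta\ell)$. By Fact 1,
$$H(X\mid V,R_1,R_2)=H(X\mid V)\ge t\big((1-\varepsilon)\ell-1\big).$$
Given $(V,R_2)$, the transcript is determined by the bits that S1 sends. Hence
$$c_{12}\ge H(T\mid V,R_2)\ge I(X;T\mid V,R_1,R_2)\ge t\Lambda .$$

**From S2 to S1.** Let $G'=(U,R_2,T,\hat z)$. Fixing $\hat z$ only adds a condition on $(U,R_1)$, so $(X,V)$ and $(h,R_1)$ are independent given $G'$. In world $j$, apply Fact 2 to $w_j$ and $\hat z-h$. It gives a function of $G'$ that equals $w_j$ except with probability $\varepsilon$.

Replacing $\hat z$ by $z$ in this function adds $\varepsilon$ to the error. Passing to world $0$ by $(*)$ adds $2\varepsilon+1/d$. In world $0$ we have $z=h$, so Fano's inequality gives
$$H(X\mid U,R_2,T,h)\le t(1+\eta\ell).$$
Together with Fact 1, this yields $I(X;T\mid U,R_1,R_2,h)\ge t\Lambda$.

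Still in world $0$, put $\ell'=H(h)\ge\ell$. The pair $(U,R_1)$ depends on $h$ only through the balancer's upload, so Fact 1 gives $H(h\mid U,R_1)\ge(1-\varepsilon)\ell'-1$. Correctness and Fano's inequality give $H(h\mid U,R_1,T)\le1+\varepsilon\ell'$. Thus $I(h;T\mid U,R_1)\ge(1-2\varepsilon)\ell'-2\ge\Lambda$. By the chain rule,
$$c_{21}\ge H(T\mid U,R_1)\ge I(h;T\mid U,R_1)+I(X;T\mid U,R_1,R_2,h)\ge(t+1)\Lambda .\qquad∎$$

### A.5 Proof of Theorem 5

Deciding whether two subsets of an $L$-element set are disjoint, with public coins and error $1/3$, takes $\Omega(L)$ bits [26]. Put
$$n'=n-f+1,\qquad r=\lfloor n'/6\rfloor\ge2,\qquad s=\lfloor(d-n-1)/3\rfloor .$$
We embed an instance of size $L=(r-1)s=\Omega(nd)$. Alice holds $\sigma_1,\dots,\sigma_{r-1}\in\{0,1\}^s$ and Bob holds $\tau_1,\dots,\tau_{r-1}\in\{0,1\}^s$. Set $\sigma_r=\tau_r=0$, and define
$$a_g=(\sigma_g,\mathbf 1-\sigma_g,0),\qquad b_g=(\tau_g,0,\mathbf 1-\tau_g)\quad\text{in }\{0,1\}^{3s}.$$
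Then $\|a_g\|^2=\|b_g\|^2=s$ and $\langle a_g,b_g\rangle=\langle\sigma_g,\tau_g\rangle$.

**The inputs.** For each $g\le r$, form two groups of three workers, with payloads $(a_g,b_g,0)$ and $(-a_g,-b_g,0)$. Worker $n$ has payload $a_r$. Each group has three tag coordinates of its own, in which its members hold the three cyclic shifts of $(2d,-d,-d)$.

Another $n'-6r$ workers hold $0$. The remaining $f-1$ workers are outliers, holding $5nd$ in one further coordinate and zero elsewhere.

**The scores.** Squared tag distances are $18d^2$ within a group, $12d^2$ between groups, and $6d^2$ to the origin. Payloads add at most $4s$. The outliers therefore have the highest scores, and Multi-Krum drops them together with one other worker.

The $n'-3$ nearest neighbours of a group member are exactly the non-outliers outside its group. All payloads sum to zero. So a member with payload $y$, in a group with payload sum $\Sigma$, scores
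$$S_0+(n'-3)\|y\|^2+2\langle y,\Sigma\rangle,$$
where $S_0$ is the same for all group members. This equals $S_0$ if $y=0$, and otherwise equals
$$S_0+(n'-1)s+2\langle\sigma_g,\tau_g\rangle .$$
A worker at the origin scores at most $(n'-3)(6d^2+s)$, which is less than $6d^2(n'-3)+18d^2\le S_0$.

By the tie-breaking rule, worker $n$ is dropped exactly when all $\langle\sigma_g,\tau_g\rangle$ vanish. The tags sum to zero, so the tag of $z$ identifies the dropped worker.

**The reduction.** Bob knows the updates of the workers with payloads $\pm b_g$, and Alice knows all the others. For each of Alice's workers, public coins sample $v_i$ from the fixed law of Fact 1. Alice then samples $u_i$ from its conditional law given $(x_i,v_i)$, or arbitrarily if that law is undefined. Bob's workers are treated symmetrically. Public coins also supply the servers' correlated strings.

The resulting uploads are within $n\varepsilon$ of their true joint law. Alice knows every $u_i$ and Bob knows every $v_i$, so they can play S1 and S2. Alice then decides disjointness from $\hat z$, with error at most $(n+1)\varepsilon\le1/3$. Hence $c_{12}+c_{21}=\Omega(nd)$. ∎
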